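# A Short Proof of the Equivalence Theorem for Mixed Markov Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fridman proved that a strictly positive distribution on finitely many pixel intensities and template addresses is a product of clique potentials if and only if it has two local Markov properties. We give a short, self-contained proof. The Markov properties express the density as a product and quotient of three copies of itself with some of the data erased, and repeating this step ends at the cliques. The proof needs no Möbius inversion, no prior construction of potentials and no lemma on merging factorizations. We also give a counterexample to Fridman's variant with static links between templates, and prove a corrected version under the same finiteness and positivity assumptions.

## 1 Introduction

A prior model for an image often has to describe both the intensities of the pixels and the positions of objects. MUMFORD (1996) proposed graphical models for this purpose in which some variables take vertices as values. FRIDMAN (1999) formalized them as Mixed Markov Fields. His main theorem extends to them the equivalence of Markov and Gibbs descriptions due to HAMMERSLEY and CLIFFORD (1971).

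The classical theorem does not apply directly. A template cannot occupy two pixels at once, so the configurations do not form a product space over the pixels. Fridman therefore adapts the classical proof by Möbius inversion (GRIMMETT 1973), which defines a potential for every set of pixels and then shows that it is trivial unless the set is a clique.

The point of this note is that the potentials never have to be defined. Products of clique potentials are closed under multiplication and division, and the Markov properties build the density from clique potentials by these two operations.

The ingredients are old. Resetting variables to a reference value is the "blackening" of Hammersley and Clifford. Induction on a four-term identity goes back at least to RIPLEY and KELLY (1977). Our recursion (2) appears, for the probabilities of binary configurations, in KAHLE and SULLIVANT (2024, Section 6). These two are the closest earlier arguments, and both use the recursion to verify a factorization that has been constructed separately. We read it as an identity between *functions*, so that it produces the factorization itself. We have not found this shortcut in the literature, although for ordinary Markov Random Fields it may be folklore.

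## 2 The Definition of a Mixed Markov Field

The model has the following components:

- a finite set $I$ of pixels with a symmetric neighbor relation. We write $N(j)$ for the set of neighbors of $j$, and $\overline{N(j)}=N(j)\cup\{j\}$. A *clique* is a set of pixels any two distinct members of which are neighbors. The set $\mathfrak C$ of cliques includes $\emptyset$ and the singletons;

- a finite set $A$ of templates;

- configurations $\omega=(x_I;i_A)$, where $x_j\in\mathbf R$ is the intensity at pixel $j$ and $i_a\in I\cup\{\mathrm{nil}\}$ is the address of template $a$. The value nil means that the template is absent.

For $U\subseteq I$, put ${\uparrow}U=\{a\in A: i_a\in U\}$ and $\omega_U=(x_U;i_{\uparrow U})$. Thus $\omega_U$ lists, for each pixel of $U$, its intensity and the templates placed on it. Two configurations *agree on $U$* if these lists coincide.

A *potential* on a clique $C$ is a positive function of $\omega_C$. A strictly positive density $P$ is a *Mixed Markov Field* if

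$$P(x_I;i_A)=\frac1Z\prod_{C\in\mathfrak C}V_C(x_C;i_{\uparrow C}) \tag{1}$$

for some potentials $V_C$ and a constant $Z$.

Call a function *Gibbs* if it is a finite product of potentials. Potentials on the same clique can be multiplied into one, so (1) says exactly that $P$ is Gibbs. The reciprocal of a potential is a potential, so *products and quotients of Gibbs functions are Gibbs*.

To treat intensities and addresses alike, we give each pixel $j$ the following *slots*:

- a slot $(j,*)$, whose content is $x_j$. *Erasing* it sets $x_j=0$;

- for each $a\in A$, a slot $(j,a)$, whose content is the truth value of "$i_a=j$". *Erasing* it sets $i_a=\mathrm{nil}$ if $i_a=j$, and does nothing otherwise.

We write $e_s\omega$ for $\omega$ with slot $s$ erased. A configuration is determined by the contents of its slots, and $e_s$ resets the content of $s$ without changing any other. In particular, erasures commute.

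## 3 The Equivalence Theorem

The following is Theorem 3.1 of FRIDMAN (1999). As there, all identities are pointwise and $\overline{N(\mathrm{nil})}=\emptyset$.

**Theorem 3.1** *Let $I$ and $A$ be finite, and let $P$ be strictly positive. Then $P$ is a Mixed Markov Field if and only if both of the following hold.*

- **(M1)** *For each pixel $j$ and each pair of values $x_j,x_j'$, the quantity*
$$\frac{P(x_j,x_{I\setminus\{j\}};i_A)}{P(x'_j,x_{I\setminus\{j\}};i_A)}$$
*is determined by $x_{N(j)}$ and $i_{\uparrow\overline{N(j)}}$.*

- **(M2)** *For each template $a$ and each value $i_a$, the quantity*
$$\frac{P(x_I;i_a,i_{A\setminus\{a\}})}{P(x_I;\mathrm{nil}_a,i_{A\setminus\{a\}})}$$
*is determined by $x_{\overline{N(i_a)}}$ and $i_{\uparrow\overline{N(i_a)}}$.*

The proof, in the Appendix, uses no outside result. For a set $S$ of slots, let $P_S$ be $P$ evaluated after every slot outside $S$ has been erased. Either $S$ lies over a clique, and then $P_S$ is a potential, or $S$ contains slots $s,t$ at distinct non-neighboring pixels, and then

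$$P_S=\frac{P_{S\setminus\{s\}}\;P_{S\setminus\{t\}}}{P_{S\setminus\{s,t\}}}. \tag{2}$$

Induction on $|S|$ finishes the argument.

The earlier proofs of this theorem and its classical relatives need further steps, which are absent here.

1. *Inversion* (GRIMMETT 1973, FRIDMAN 1999; see GILL 2011 for a compact version). Besides the four-term identity, one needs an alternating product over subsets, the inversion formula, and a regrouping of the product in fours. Fridman also removes all the templates at a pixel at once, which implicitly requires chaining (M2) over those templates. With slots, each instance of (2) takes at most one use of (M1) or (M2).

2. *Fitting and verifying* (RIPLEY and KELLY 1977, KAHLE and SULLIVANT 2024; cf. VAN LIESHOUT 2006). A first recursion chooses potentials whose product matches $P$ on configurations supported by cliques. A second extends the match to all configurations, using that the product also obeys the four-term identity. We use only the second recursion, and only for $P$.

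3. *Merging factorizations* (SERGEANT-PERTHUIS 2019). One proves by induction that two factorizations of a positive function have a common refinement, applies this to all the Markov conditions, and identifies the resulting sets as cliques. That argument also uses closure under quotients. Ours never compares two factorizations.

4. *Change of measure* (BORKAR). This proof of the classical theorem rests on a characterization of the changes of measure that preserve conditional independence. We need no such result. Only the opening of that note was available to us, so this comparison concerns its announced method.

## 4 Examples

### 4.1 The Four-Cycle

Let the pixels $1,2,3,4$ form a cycle in this order, and let $A=\emptyset$, so that slots are just pixels. Applying (2) to the pair $1,3$, and then to the pair $2,4$ in each factor, gives

$$P=\frac{P_{234}\,P_{124}}{P_{24}}
=\frac{P_{23}P_{34}}{P_3}\cdot\frac{P_{12}P_{14}}{P_1}\cdot\frac{P_\emptyset}{P_2P_4}.$$

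Every function on the right is a potential. The separating set $\{2,4\}$ is not a clique, but this causes no difficulty, because denominators are split in the same way as numerators.

### 4.2 Templates with Static Links

To model deformable objects, Fridman also puts a fixed graph on $A$. Write $N(a)$ for the set of these *static* neighbors of $a$. Let **(M2′)** be (M2) with the ratio also allowed to depend on $i_{N(a)}$.

His Theorem 4.1, stated without proof, asserts that a positive $P$ satisfies (M1) and (M2′) exactly when

$$P(x_I;i_A)=\frac1Z\prod_{C\in\mathfrak C}V_C(x_C;i_{\uparrow C})\prod_{D}G_D(i_D), \tag{3}$$

where $D$ runs over the cliques of the static graph. The following example shows that (M1) and (M2′) do not imply (3).

Take two non-neighboring pixels $1,2$ and three templates $a,b,c$, with static edges $ab$ and $bc$ only. Let

$$P\propto e^{-x_1^2-x_2^2}\,w(i_a,i_b,i_c),\qquad w(1,2,1)=2,\quad w=1\text{ elsewhere}.$$

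Condition (M1) is clear. The ratio for $a$ equals $2$ if $i_a=1$, template $c$ is at that same pixel, and $i_b=2$. Otherwise it equals $1$. This dependence is allowed by (M2′), and $c$ is symmetric to $a$. The ratio for $b$ is allowed to depend on all three addresses. So (M2′) holds.

Now fix the intensities, omit them from the notation, and for $\beta\in\{2,\mathrm{nil}\}$ put

$$\rho(\beta)=\frac{P(1,\beta,1)\,P(\mathrm{nil},\beta,\mathrm{nil})}{P(1,\beta,\mathrm{nil})\,P(\mathrm{nil},\beta,1)}.$$

Suppose (3) held. Every $G_D$ would cancel from $\rho$, since $D$ omits $a$ or $c$. So would $V_\emptyset$ and $V_{\{2\}}$, since the four configurations agree on pixel $2$. The contribution of $V_{\{1\}}$ is the same for both values of $\beta$. Hence we would have $\rho(2)=\rho(\mathrm{nil})$. But $\rho(2)=2$ and $\rho(\mathrm{nil})=1$.

Form (3) misses interactions that are held together partly by static edges and partly by proximity. Call two slots *linked* if their pixels are equal or neighboring, or if they have the form $(j,a),(k,b)$ with $b\in N(a)$.

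**Theorem 4.1** *Let $I$ and $A$ be finite, and let $P$ be strictly positive. Then $P$ is a finite product of positive functions, each depending only on the contents of a set of pairwise linked slots, if and only if* (M1) *and* (M2′) *hold.*

The proof is in the Appendix.

## 5 Conclusion

For strictly positive densities on finitely many pixels and templates, the clique factorization follows from identity (2) and the closure of Gibbs functions under products and quotients. Taking $A=\emptyset$ gives a proof of the Hammersley–Clifford theorem. Changing which slots count as linked gives the equivalence for templates with static links.

## Appendix

**Proof of Theorem 3.1:** Suppose $P$ has the form (1). The ratio in (M2) is $1$ when $i_a=\mathrm{nil}$. In every other case, the two configurations in (M1) or (M2) agree away from a single pixel $j$, where $j=i_a$ in (M2). The potentials with $j\notin C$ cancel from the ratio, and every clique containing $j$ lies in $\overline{N(j)}$. This gives (M1) and (M2).

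Conversely, assume (M1) and (M2). Let $s$ and $t$ be slots at pixels $j$ and $k$, with $k\notin\overline{N(j)}$. Every configuration $\eta$ agrees with $e_t\eta$ on $\overline{N(j)}$, and therefore

$$\frac{P(\eta)}{P(e_s\eta)}=\frac{P(e_t\eta)}{P(e_se_t\eta)}. \tag{4}$$

Indeed, if $s=(j,*)$, this is (M1) with $x_j'=0$. If $s=(j,a)$, it is (M2) when $\eta$ places $a$ at $j$, and otherwise both sides equal $1$.

For a set $S$ of slots, let $\omega^S$ be $\omega$ with every slot outside $S$ erased, and put $P_S(\omega)=P(\omega^S)$. We show by induction on $|S|$ that the function $P_S$ is Gibbs. Let $C$ be the set of pixels that have a slot in $S$.

- If $C$ is a clique (in particular, if $S=\emptyset$), then $P_S$ is a potential, because $\omega^S$ is determined by $\omega_C$.

- Otherwise $S$ contains slots $s,t$ as in (4). Taking $\eta=\omega^S$ gives, for every $\omega$,
$$P_S(\omega)=\frac{P_{S\setminus\{s\}}(\omega)\;P_{S\setminus\{t\}}(\omega)}{P_{S\setminus\{s,t\}}(\omega)}.$$
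The three functions on the right are Gibbs by induction, and hence so is $P_S$.

When $S$ is the set of all slots, $P_S=P$. Q.E.D.

**Proof of Theorem 4.1:** Suppose $P$ is such a product. Apart from the trivial case $i_a=\mathrm{nil}$, the two configurations in (M1) or (M2′) differ only in one slot $s$, namely $(j,*)$ or $(i_a,a)$. The factors whose slot sets omit $s$ cancel. The others involve only slots linked to $s$, and the contents of those slots are determined by the data permitted in the condition.

Conversely, assume (M1) and (M2′), and let $s,t$ be unlinked slots, with $s$ at pixel $j$. Erasing $t$ changes nothing on $\overline{N(j)}$. If $s=(j,a)$, it also leaves $i_{N(a)}$ unchanged. So (4) holds by the same cases as before.

Now induct on $|S|$. If the slots of $S$ are pairwise linked, then $P_S$ is itself an admissible factor, since it depends only on their contents. Otherwise (2) holds for an unlinked pair $s,t\in S$. Products of admissible factors are closed under multiplication and division, so $P_S$ is such a product. Taking $S$ to be the set of all slots completes the proof. Q.E.D.

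## References

[1] V. S. Borkar, *A Simple Proof of the Hammersley–Clifford Theorem*, Applicationes Mathematicae, Online First version

[2] A. Fridman, *An Equivalence Theorem for Mixed Markov Fields*, Proc. IEEE Workshop on Statistical and Computational Theories of Vision, Fort Collins, CO, 1999

[3] R. D. Gill, *The Hammersley–Clifford Theorem*, lecture note, University of Leiden, 2011

[4] G. Grimmett, *A Theorem about Random Fields*, Bull. Lond. Math. Soc. **5**, 81–84, 1973

[5] J. Hammersley and P. Clifford, *Markov Fields on Finite Graphs and Lattices*, unpublished manuscript, 1971

[6] T. Kahle and S. Sullivant, *Lattice Supported Distributions and Graphical Models*, arXiv:2411.03139, 2024

[7] M. N. M. van Lieshout, *Markovianity in Space and Time*, IMS Lecture Notes–Monograph Series **48**, 154–168, 2006

[8] D. Mumford, *The Statistical Description of Visual Signals*, in "ICIAM 95", Akademie Verlag, 1996

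[9] B. Ripley and F. Kelly, *Markov Point Processes*, J. Lond. Math. Soc. **15**, 188–192, 1977

[10] G. Sergeant-Perthuis, *Bayesian/Graphoid Intersection Property for Factorisation Spaces*, arXiv:1903.06026, 2019
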